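# Below the Level: How Low Can the Power of an MMD Test Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn a fair representation is to minimize the power of a maximum mean discrepancy (MMD) test between sensitive groups. We ask what the minimum of that power is. Asymptotic formulas suggest that it is the level $\alpha$, attained when the groups are identically distributed. For the Gaussian-kernel permutation test on $\mathbb R^d$ with equal sample sizes, we prove that it is instead $\alpha^{\Theta(d)}$, up to factors depending only on $\alpha$. The lower bound holds for all pairs of distributions, all length-scales, and all sample sizes above a threshold that depends only on $\alpha$. It is matched at sample sizes of at least $2^d$ by groups that a single coordinate separates perfectly. True test power can therefore rank a completely unfair representation far ahead of every fair one. We also prove a dimension-free lower bound for every bounded kernel whose null variance is not degenerate.

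## 1 INTRODUCTION

Learned representations are often passed to downstream users who should be unable to recover a protected attribute from them. Two-sample tests give an appealing way to express this requirement: a test should not be able to tell the representations of two groups apart.

Deka and Sutherland (2023) turn this idea into a training method, MMD-B-Fair. Earlier work on learning kernels for MMD tests maximized power (Sutherland et al., 2017; Liu et al., 2020), whereas their method minimizes it. This reversal raises a question that does not arise for maximization. A fair representation has power exactly $\alpha$ under an exact test of level $\alpha$. Can an unfair representation score lower, and if so, how much lower?

There is a good reason to expect that it cannot. Positive definiteness makes the mean of the test statistic smallest under the null. A permutation test, however, depends on the rank of the statistic, and the mean may be held up by events that rarely occur in a sample.

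We show that the power can fall exponentially in the dimension, and no faster. The upper bound comes from arranging the two groups like touching spheres. The lower bound is the harder direction, since it must cover distributions with atoms, heavy tails, and structure at many scales, uniformly in the sample size.

Section 2 fixes the test and Section 3 states the results. Section 5 gives two short examples, and the appendices contain the main proofs.

## 2 PRELIMINARIES

We observe independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_m\sim Q$, with $m\ge2$. Write $n=2m$ and $(Z_1,\dots,Z_n)=(X_1,\dots,X_m,Y_1,\dots,Y_m)$, and let $M=(P+Q)/2$. Throughout, $\alpha\in(0,1/4]$.

### 2.1 MAXIMUM MEAN DISCREPANCY

Let $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ be a bounded measurable kernel with a separable feature space $\mathcal H$. With $\mu_P=\mathbb E_P\varphi$, the MMD is $\|\mu_P-\mu_Q\|$ (Gretton et al., 2012). Our main subject is the Gaussian kernel $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$.

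**PERMUTATION TEST** A *labeling* is a vector $s\in\{\pm1\}^n$ with $\sum_i s_i=0$. The observed labeling $s^0$ equals $+1$ on the $X$ sample. For $g\in\mathcal H$, let
$$
T_g(s)=\sum_{i\ne j}s_is_j\langle\varphi(Z_i)-g,\varphi(Z_j)-g\rangle
=\Big\|\sum_i s_i\varphi(Z_i)\Big\|^2-\sum_i\|\varphi(Z_i)-g\|^2 .
$$
The ordering of the labelings does not depend on $g$. It is also the ordering given by the plug-in estimator of $\mathrm{MMD}^2$, and by the usual unbiased estimator with all cross terms included. The test rejects when
$$
p=\Pr_s\big(T_g(s)>T_g(s^0)\big)+U\Pr_s\big(T_g(s)=T_g(s^0)\big)\le\alpha ,
$$
where $s$ is a uniform labeling and $U$ is an independent uniform variable on $[0,1]$.

We write $\beta_m(P,Q)$ for the rejection probability. Because ties are broken at random, $\beta_m(P,P)=\alpha$ exactly. Power below $\alpha$ is therefore never an artifact of a conservative threshold.

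### 2.2 MINIMIZING TEST POWER

Let $V_B$ be the variance of the paired $U$-statistic estimator of $\mathrm{MMD}^2$ on $B$ points per group. Deka and Sutherland (2023) first consider a power objective with permutation thresholds. Finding it expensive and hard to optimize, they use the asymptotic power of a block test (Zaremba et al., 2013),
$$
\Phi\Big(\sqrt b\,\mathrm{MMD}^2/\sqrt{V_B}-\Phi^{-1}(1-\alpha)\Big). \tag{1}
$$
Their encoder is penalized by an estimate of the largest value of (1) over a finite grid of Gaussian length-scales.

Whenever it is defined, (1) is at least $\alpha$, with equality exactly when $P=Q$. We study the corresponding minimum of the actual power for the Gaussian kernel,
$$
\beta^*_{m,d}=\inf\{\beta_m(P,Q):P,Q\text{ distributions on }\mathbb R^d\}.
$$
By rescaling, this *floor* does not depend on $\sigma$.

## 3 THE LEAST POSSIBLE POWER

### 3.1 THE FLOOR IN DIMENSION $d$

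**Theorem 1.** *There is a universal constant $C_0$ with the following property. For each $\alpha\in(0,1/4]$ there are positive constants $c_1(\alpha),c_2(\alpha),m_0(\alpha)$ such that, for all $d\ge1$ and $m\ge m_0(\alpha)$,*
$$
c_1(\alpha)\,\alpha^{C_0d}\;\le\;\beta^*_{m,d}\;\le\;c_2(\alpha)\,\alpha^{\min\{d,\,\log_2m\}/40}.
$$
*For $d\ge2$ and any finite grid of length-scales, one pair $(P,Q)$ satisfies the upper bound for every kernel in the grid. The last coordinate is positive under $P$ and negative under $Q$.*

In particular, at any fixed level,
$$
\alpha^{2C_0d}\le\beta^*_{m,d}\le\alpha^{d/80}\qquad\text{for all large }d\text{ and all }m\ge2^d .
$$
The pair achieving the upper bound depends on $m$, so this is compatible with consistency of the test against fixed alternatives.

The exponent has a simple interpretation. A close pair of points from the same group supplies about one bit of evidence, because half of all labelings separate it. Rejection takes about $\log_2(1/\alpha)$ bits. Euclidean geometry allows close pairs within groups to be rarer than close pairs across groups by a factor $e^{\Theta(d)}$, but by no more. Paying that factor once per bit gives $\alpha^{\Theta(d)}$. The two bounds are proved in Appendices A and C.

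### 3.2 A DIMENSION-FREE FLOOR

The next result identifies what must happen for the power to collapse. Let $\Sigma$ be the covariance operator of $\varphi(Z)$ for $Z\sim M$, and put
$$
v=n\|\Sigma\|_{\mathrm{HS}} .
$$
Equivalently, $v^2=\tfrac12m^3(m-1)V_m$, with $V_m$ evaluated when both samples come from $M$.

**Theorem 2.** *For every $\alpha\in(0,1/4]$ and $v_0>0$, there are $c>0$ and $m_0$ depending only on $\alpha$ and $v_0$ such that the following holds. For every kernel with $k(x,x)\le1$, on any domain, $\beta_m(P,Q)\ge c$ whenever $m\ge m_0$ and $v\ge v_0$.*

For a fixed nondegenerate distribution, the null variance has order $m^{-2}$. Theorem 2 says that the power can tend to zero as $m\to\infty$ only if this variance is $o(m^{-4})$. The proof is in Appendix B.

### 3.3 CONSEQUENCES FOR FAIR REPRESENTATIONS

Suppose a representation is scored by its largest true power over a grid of Gaussian kernels. Every perfectly fair representation scores $\alpha$. The representation in Theorem 1 scores exponentially less, although a linear classifier recovers the group from it without error. True power is thus unsuitable as a quantity to minimize, even if it can be computed exactly.

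The surrogate (1) does not have this defect. It was adopted for ease of optimization, but it also has the correct population minimizers, which the true power lacks.

These statements concern Gaussian kernels applied directly to the representation. An auditor who learns further features may find the separating coordinate. We also make no claim that gradient training reaches our examples.

## 4 RELATED WORK

A test is *unbiased* if its power is never below its level. Lehmann (1951) constructed unbiased univariate two-sample tests. Sugiura (1965) showed that a two-sided Wilcoxon test can be biased, and Jurečková and Kalina (2012) studied unbiasedness for multivariate rank tests. Biswas et al. (2014) showed that a test based on minimum spanning trees can have vanishing power in high dimension. These works do not treat MMD tests.

For the MMD, Gretton et al. (2012) observed that no test has uniformly nontrivial power at a fixed sample size. Ramdas et al. (2015), Yan and Zhang (2023), and Song and Chen (2024) describe alternatives against which MMD tests lose power. The closest result we know is that of Zhu and Shao (2021). They prove that, for certain high-dimensional alternatives, the limiting power of the permutation test is at most $\alpha$. Theorem 1 determines how far below $\alpha$ the power can go. We know of no earlier positive lower bound that is uniform over distributions and over large sample sizes. In independence testing, Xu et al. (2024) observed that permutation power can differ substantially from its asymptotic proxy.

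Several of our tools are borrowed. Controlling a permutation threshold by second moments follows Kim et al. (2022). Lemma 7 is a crude form of the multivariate "123 theorem" of Alon and Yuster (1995). The link between such inequalities and kissing configurations, which suggested our construction, is developed there and by Li and Madiman (2016). The spherical code is the classical one of Chabauty, Shannon and Wyner (see Wyner, 1965). We use the central limit theorem of de Jong (1987). Infinitely divisible limits for triangular arrays of $U$-statistics go back to Jammalamadaka and Janson (1986); we prove the joint version that we need.

## 5 EXAMPLES

Theorem 1 leaves room for the test to be unbiased in low dimension, or to be rescued by a well-chosen length-scale. Two direct calculations rule out both possibilities.

**Proposition 3.** *For all $m\ge2$ and $d\ge1$, $\beta^*_{m,d}<\alpha$.*

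*Proof.* It suffices to take $d=1$ and $k(x,y)=e^{-(x-y)^2}$. Let $P$ put mass $\epsilon$ at each of $\pm\frac12$, let $Q$ put mass $\epsilon$ at $3$, and put all remaining mass at $0$. Use $T_g$ with $g=\varphi(0)$.

If at most one observation is nonzero, all labelings tie and the test rejects with probability $\alpha$. If exactly two are nonzero, say $Z_i=x$ and $Z_j=y$, then
$$
T_g(s)=2s_is_j\big(1-e^{-x^2}-e^{-y^2}+e^{-(x-y)^2}\big).
$$
A fraction $\vartheta=(m-1)/(2m-1)\in[\frac13,\frac12)$ of labelings have $s_i=s_j$.

If $x=y$, the observed labeling is a maximizer, and the test rejects with probability $\alpha/\vartheta$. The bracket is negative for $\{x,y\}=\{-\frac12,\frac12\}$ and positive for $x=\pm\frac12$, $y=3$. In both of these cases the observed labeling is a minimizer, so $p\ge\frac13$.

Up to $O(\epsilon^3)$, the three cases have probabilities $3\binom m2\epsilon^2$, $m(m-1)\epsilon^2$ and $2m^2\epsilon^2$. Hence
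$$
\beta_m(P,Q)=\alpha-\alpha\big(\tfrac32m^2-m\big)\epsilon^2+O(\epsilon^3).\qquad\square
$$

**Proposition 4.** *For $d\ge3$ there are linearly separable $P,Q$ on $\mathbb R^d$ such that, with probability at least $1-2m^2/d$, the test fails to reject at every length-scale simultaneously.*

*Proof.* Let $K=\lfloor(d+1)/2\rfloor$. Take two centered regular simplices, each with $K$ vertices and squared edge length $2$, in orthogonal copies of $\mathbb R^{K-1}$. Append a last coordinate $+1/(2\sqrt K)$ to the first and $-1/(2\sqrt K)$ to the second. Let $P$ and $Q$ be uniform on the two vertex sets.

Squared distances across the groups all equal $2-1/K$. Thus the kernel value $k_{\rm across}$ exceeds the value $k_{\rm within}$ between distinct vertices of one simplex. With probability at least $1-m(m-1)/K$, no observation is repeated. In that event,
$$
T_0(s)=-nk_{\rm within}-2(k_{\rm across}-k_{\rm within})\Big(\sum_{i\le m}s_i\Big)^2 .
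$$
The only minimizers are $\pm s^0$, so $p\ge1-2/\binom{2m}m\ge\frac23$. $\square$

Proposition 4 covers data-dependent length-scales such as the median heuristic. Its proof applies to any strictly decreasing function of distance, including the Laplace kernel and the negative distance used by the energy test.

## 6 CONCLUSION

The least power of the Gaussian MMD permutation test in dimension $d$ is $\alpha^{\Theta(d)}$, up to factors depending only on the level. Power of this order occurs for perfectly separated groups, and a collapse of power requires a degenerate null variance.

Some quantitative questions remain. Our $c_1(\alpha)$ and $m_0(\alpha)$ come from a compactness argument, so Theorem 1 does not give the rate as $\alpha\to0$ with $d$ fixed. We also have not determined the best constant in the exponent, or the order of the floor when $m$ is subexponential in $d$.

## A Separated groups with exponentially small power

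We prove the upper bound in Theorem 1. For $d=1$ it follows from $\beta^*_{m,1}\le\alpha$, so let $d\ge2$. Let $L$ be the largest integer with $2^{-L}>\alpha$. Then $L\ge\frac12\log_2(1/\alpha)$. Let $q$ be the largest integer with $q^4\le(2/\sqrt3)^{d-1}$ and $q^3\le m$.

**Construction.** There are $q^4$ unit vectors $u_i\in\mathbb R^{d-1}$ at pairwise distances greater than $1$. To see this, note that the cap $\{u:|u-u_i|\le1\}$ and the origin both lie in the ball of radius $\sqrt3/2$ about $u_i/2$. The cap therefore has normalized measure at most $(\sqrt3/2)^{d-1}$, and the vectors can be chosen greedily.

Place $q^3$ *hubs* in $\mathbb R^{d-1}$ at pairwise distances at least $4$. Give each hub $x$ the *leaves* $x+u_i$. Let $P$ put mass $q^{-2}/m$ on each hub, and let $Q$ put mass $q^{-4}/m$ on each leaf. Spread the remaining mass of each distribution uniformly over its own set of $2qm^2$ further points, each at distance at least $2$ from all other points. Finally, append a last coordinate $+\epsilon$ for $P$ and $-\epsilon$ for $Q$.

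Call a hub together with one of its leaves an *edge*. For small $\epsilon$, all edges have the same length $r_1$, and all other pairs of distinct support points are at distance at least some $r_2>r_1$. Rescale the configuration so that $n^2k(r_2)<k(r_1)$ for every kernel in the grid, where $k(r)$ is the kernel value at distance $r$.

**When the test fails to reject.** Let $J$ be $n$ minus the number of distinct observations. Suppose that $J<L$ and that the sample contains an edge. Consider the labelings that agree on coincident observations and on the two ends of one chosen edge.

Under $s^0$, coincident observations agree and the ends of every edge disagree. Each labeling under consideration therefore satisfies
$$
T_0(s)-T_0(s^0)\ge4k(r_1)-2n^2k(r_2)>0 .
$$
These labelings are defined by at most $L$ equalities involving at most $2L$ signs. Any $2L$ signs of a uniform labeling converge to independent fair signs as $m\to\infty$. For $m\ge m_0(\alpha)$, the fraction of such labelings thus exceeds $\alpha$, and the test does not reject.

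**Few repeats.** Let $N_a$ count the observations at the support point $a$, and let $\theta_a=\mathbb EN_a$. By construction, $\theta_a\le1/q$ and $\sum_a\theta_a^2\le3/q$. We have
$$
q^J\le\prod_a\Big(1+\sum_{j\ge2}\binom{N_a}jq^{j-1}\Big),
\qquad
\mathbb E\prod_a\binom{N_a}{j_a}\le\prod_a\frac{\theta_a^{j_a}}{j_a!},
$$
where the second inequality follows from the factorial moments of the multinomial distribution. Hence $\mathbb Eq^J\le\prod_a(1+q\theta_a^2)\le e^3$, and $\Pr(J\ge L)\le e^3q^{-L}$.

**At least one edge.** The number $G$ of observations at hubs is $\mathrm{Bin}(m,q/m)$. If $J<L$, the number $H$ of occupied hubs is at least $G-L$. The leaves of one hub have total mass $1/m$. Given the $X$ sample, the probability of seeing no edge is therefore $(1-H/m)^m\le e^{-H}$. It follows that
$$
\Pr(J<L,\text{ no edge})\le e^L\,\mathbb Ee^{-G}\le e^{L-q/2}.
$$

Altogether, $\beta_m(P,Q)\le e^3q^{-L}+e^{L-q/2}$, which is at most $q^{-L}$ times a constant depending on $\alpha$. Since $q\ge\frac13\min\{2^{d/20},m^{1/3}\}$, the upper bound follows. $\square$

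The argument uses only finitely many strict inequalities between labelings. It remains valid if each support point is replaced by a sufficiently small ball, so $P$ and $Q$ may be taken to have densities.

## B Power when the variance is not degenerate

Put
$$
h=\mu_M,\qquad\psi(x)=\varphi(x)-h,\qquad\delta=\mu_P-\mu_Q,\qquad\Delta=m^2\|\delta\|^2 .
$$
Write $\psi_i=\psi(Z_i)$, $T=T_h$, and $V=\sum_{i\ne j}\langle\psi_i,\psi_j\rangle^2$. For independent $Z,Z'\sim M$, let $\tilde k=\langle\psi(Z),\psi(Z')\rangle$, so that $v^2=n^2\mathbb E\tilde k^2$. Since $\sum_i\mathbb E\,\psi_i\otimes\psi_i=n\Sigma$, we have $\mathbb EV\le v^2$.

### B.1 Second moments

Let $\xi_i=s_i^0(\varphi(Z_i)-\mathbb E\varphi(Z_i))$, with covariance $\Sigma_i$. Then
$$
s_i^0\psi_i=\xi_i+\delta/2,\qquad\sum_i\Sigma_i=n\Sigma-\tfrac n4\,\delta\otimes\delta .
$$
For $I\subseteq\{1,\dots,n\}$, let $T^I$ be the part of $T$ with both indices in $I$. Then
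$$
T^I(s^0)=\sum_{i\ne j\in I}\langle\xi_i,\xi_j\rangle+(|I|-1)\sum_{i\in I}\langle\delta,\xi_i\rangle+\frac{|I|(|I|-1)}{n^2}\Delta. \tag{2}
$$
The first two terms are centered, with variances at most $2v^2$ and $4\Delta v$ respectively.

A uniform labeling has $\mathbb Es_1s_2=-1/(n-1)$ and $\mathbb Es_1s_2s_3s_4=3/((n-1)(n-3))$. For real $a_i$ and symmetric $a_{ij}$, it follows that
$$
\mathbb E_s\Big(\sum_is_ia_i\Big)^2\le2\sum_ia_i^2,
\qquad
\mathbb E_s\Big(\sum_{i\ne j}s_is_ja_{ij}\Big)^2\le9\sum_{i\ne j}a_{ij}^2. \tag{3}
$$
For the second bound, expand the square and use $|ab|\le(a^2+b^2)/2$. Terms with two, three and four distinct indices contribute at most $2$, $4$ and $3$ times $\sum_{i\ne j}a_{ij}^2$. By Markov's inequality,
$$
\text{the test rejects whenever }\;T(s^0)>3\sqrt{V/\alpha}. \tag{4}
$$

**Lemma 5.** *There is $A_0=A_0(\alpha)$ such that $\Delta>A_0v$ implies $\beta_m(P,Q)\ge\frac12$.*

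*Proof.* By (2) and three applications of Markov's inequality, with probability at least $\frac12$ we have both $V\le6v^2$ and
$$
T(s^0)\ge\tfrac34\Delta-\sqrt{12}\,v-\sqrt{24\Delta v}.
$$
For large $A_0$, (4) applies. $\square$

### B.2 The non-degenerate case

**Proposition 6.** *Suppose $v>0$.*

*(a) For every $D$ there are $c>0$ and $m_0$, depending only on $\alpha$ and $D$, such that $\beta_m(P,Q)\ge c$ whenever $m\ge m_0$ and $\|\psi(Z)\|^2\le Dv$ almost surely.*

*(b) There are $\varepsilon,c>0$ and $m_0$, depending only on $\alpha$, such that $\beta_m(P,Q)\ge c$ whenever $m\ge m_0$ and $n^2\mathbb E\tilde k^4\le\varepsilon v^4$.*

Theorem 2 is part (a) with $D=4/v_0$.

*Proof.* Suppose that one of the two parts fails. Then there is a sequence of kernels and distributions with $m\to\infty$ and $\beta_m(P,Q)\to0$, satisfying either (a) with a fixed $D$ or (b) with $\varepsilon\to0$. Scale each kernel so that $v=1$. In both cases $n^2\mathbb E\tilde k^4\le\Gamma$ for a fixed $\Gamma$. By Lemma 5 we may assume $\Delta\le A_0$. Set $\lambda=m\max_i\|\Sigma_i\|_{\rm op}$, which is at most $1$.

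**Step 1: $\lambda\to0$.** Suppose not. After passing to a subsequence and possibly exchanging the groups, there are $\lambda_0>0$ and unit vectors $u$ for which $f=\langle u,\varphi-\mu_P\rangle$ satisfies $\lambda_0\le m\mathbb E_Pf^2\le1$. Choose the sign of $u$ so that the positive part satisfies $m\mathbb E_Pf_+^2\ge\lambda_0/2$.

For fixed $\theta>0$ and $m\ge\theta^2$, define a probability measure by
$$
dP'=\big(1+\theta(f_+-\mathbb E_Pf_+)\big)\,dP .
$$
Let $\Delta',\Sigma',v'$ be the quantities associated with $(P',Q)$. Since $\langle u,\mu_{P'}-\mu_P\rangle=\theta\,\mathbb E_Pf_+^2$, we have
$$
\sqrt{\Delta'}\ge\theta\lambda_0/2-\sqrt{A_0}.
$$
A covariance is dominated by the second moment about any point, so $n\Sigma'\preceq n\Sigma+\theta m\,\mathbb E_P[f_+\,\psi\otimes\psi]$. By Cauchy–Schwarz and $P\le2M$,
$$
\big\|m\,\mathbb E_P[f_+\,\psi\otimes\psi]\big\|_{\rm HS}^2\le(m\mathbb E_Pf_+^2)\,(n^2\mathbb E\tilde k^4)^{1/2}\le\Gamma^{1/2}.
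$$
Thus $v'\le1+\theta\Gamma^{1/4}$.

For a large fixed $\theta$ we get $\Delta'>A_0v'$, and hence $\beta_m(P',Q)\ge\frac12$. The likelihood ratio between the two sample laws has second moment at most $(1+\theta^2/m)^m\le e^{\theta^2}$. Cauchy–Schwarz now gives $\beta_m(P,Q)\ge e^{-\theta^2}/4$, a contradiction.

**Step 2: reduction to centered sums.** Let
$$
w_{ij}=\langle\xi_i,\xi_j\rangle,\qquad W_1=\sum_{i<j}w_{ij},\qquad W_2=\sum_{i<j}w_{ij}^2,\qquad\kappa_p=\sum_{i<j}\mathbb Ew_{ij}^p .
$$
The linear term in (2) has variance at most $8\Delta\lambda\to0$, so $T(s^0)\ge2W_1-o_P(1)$. Each difference $s_i^0s_j^0\langle\psi_i,\psi_j\rangle-w_{ij}$ has second moment $O(m^{-3})$, so $\sqrt V=\sqrt{2W_2}+o_P(1)$.

By (4) and the portmanteau theorem, we obtain a contradiction if $(W_1,W_2)$ has a subsequential limit in law $(\bar W_1,\bar W_2)$ with
$$
\Pr\Big(\bar W_1>3\sqrt{\bar W_2/\alpha}\Big)>0. \tag{5}
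$$
Note that $\kappa_1=0$. Since $\|\Sigma_i\|_{\rm HS}\le1/m$ and $n\|\delta\|^2\to0$, we also have
$$
\kappa_2=\tfrac12\Big(\Big\|\sum_i\Sigma_i\Big\|_{\rm HS}^2-\sum_i\|\Sigma_i\|_{\rm HS}^2\Big)\to\tfrac12 .
$$

**Step 3: joint moments.** For $a+b\ge1$, define
$$
C_i^{a,b}:\mathcal H^{\otimes a}\to\mathcal H^{\otimes b},\qquad x\mapsto\mathbb E\big[\langle\xi_i^{\otimes a},x\rangle\,\xi_i^{\otimes b}\big].
$$
Under hypothesis (b) we consider only $a+b\le4$. We claim that
$$
\|C_i^{a,b}\|_{\rm op}=O(1/m),\qquad\text{and}\qquad\|C_i^{a,b}\|_{\rm op}=o(1/m)\ \text{ if }a,b\ge1. \tag{6}
$$
The squared Hilbert–Schmidt norm of $C_i^{a,b}$ is $\mathbb E\langle\xi_i,\xi_i'\rangle^{a+b}$, where $\xi_i'$ is an independent copy of $\xi_i$. This is zero for $a+b=1$ and at most $m^{-2}$ for $a+b=2$. Also $\|C_i^{1,1}\|_{\rm op}\le\lambda/m$.

Under (b), centering both arguments multiplies an $L^4$ norm by at most $4$, so $\mathbb E\langle\xi_i,\xi_i'\rangle^4=o(m^{-2})$. Cauchy–Schwarz gives the same bound for the third moment. This proves (6) under (b).

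Under (a), $\|\xi_i\|^2\le4D$, which gives the first part of (6). For the second, take a unit vector $x\in\mathcal H^{\otimes a}$, let $f=\langle\xi_i^{\otimes a},x\rangle$, and let $f'$ be the same function of $\xi_i'$. Then
$$
(\mathbb Ef^2)^2\le\big\|\mathbb E[f\xi_i^{\otimes a}]\big\|^2=\mathbb E\big[ff'\langle\xi_i,\xi_i'\rangle^a\big]\le\mathbb Ef^2\sup_{\|y\|^2\le4D}\mathbb E|\langle y,\xi_i\rangle|^a .
$$
For $a\ge2$ this yields $\mathbb Ef^2\le(4D)^{a-1}\lambda/m$. For $a=1$ the same bound holds by the definition of $\lambda$. Cauchy–Schwarz then gives $\|C_i^{a,b}\|_{\rm op}=O(\lambda/m)$ for $a,b\ge1$, which proves (6).

Now view a product of factors $w_{ij}$ as a multigraph on $r$ sample indices. Order its vertices and integrate them out one at a time. A vertex $i$ with $a$ edges to earlier vertices and $b$ edges to later ones acts by $C_i^{a,b}$, tensored with the identity on the other pending edges. The expectation of the product is therefore bounded in absolute value by the product of these operator norms, which is $O(m^{-r})$.

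If some vertex has two distinct neighbors, order one before it and one after it. By (6), the bound improves to $o(m^{-r})$. Each graph shape occurs $O(m^r)$ times in the expansion of a fixed moment, so all such shapes contribute $o(1)$.

The remaining graphs are disjoint unions of repeated edges. Since $\mathbb Ew_{ij}^p=O(m^{-2})$, dropping the requirement that these edges be disjoint changes the resulting sums of products by $O(1/m)$. Hence
$$
\mathbb E\big[W_1^jW_2^l\big]=\sum_{\mathcal P}\prod_{S\in\mathcal P}\kappa_{|S|}+o(1). \tag{7}
$$
Here $\mathcal P$ ranges over the partitions of the $j+l$ factors, and $|S|$ counts each factor $W_2$ twice. Equation (7) holds for all $j,l$ under (a), and for $j+2l\le4$ under (b).

**Step 4: conclusion under (b).** Here $\kappa_3,\kappa_4\to0$. By (7), $\mathbb EW_1^4\to\frac34$ and $W_2\to\frac12$ in probability.

We use the following theorem of de Jong (1987). Let $W=\sum_{i<j}w_{ij}(Z_i,Z_j)$, where the $Z_i$ are independent and each summand has zero conditional mean given either argument. If $\max_i\sum_{j\ne i}\mathbb Ew_{ij}^2=o(\operatorname{Var}W)$ and $\mathbb EW^4/(\operatorname{Var}W)^2\to3$, then $W/\sqrt{\operatorname{Var}W}$ converges in law to $\mathcal N(0,1)$.

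The theorem applies because $\mathbb Ew_{ij}^2\le m^{-2}$. Thus $\bar W_1\sim\mathcal N(0,\frac12)$ and $\bar W_2=\frac12$, and (5) holds.

**Step 5: conclusion under (a).** The measures $\sum_{i<j}x^2\Pr(w_{ij}\in dx)$ are supported on $[-4D,4D]$. Along a subsequence they converge weakly to a measure of mass $\frac12$. Write this limit as an atom of size $\sigma_0^2$ at zero plus $x^2\nu(dx)$, where $\nu(\{0\})=0$.

Let $\Pi$ be a Poisson process with intensity $\nu$, let $G$ be an independent standard normal, and set
$$
\bar W_1=\sigma_0G+\int x\,d(\Pi-\nu),\qquad\bar W_2=\sigma_0^2+\int x^2\,d\Pi .
$$
This pair has a finite moment generating function, and its joint cumulant of order $(j,l)$ is $\lim\kappa_{j+2l}$. By (7) and the method of moments, it is the limit of $(W_1,W_2)$. We check (5) in three cases.

- If $\sigma_0>0$, then (5) holds because $G$ is unbounded and independent of $\Pi$.
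- Suppose $\nu([t,2t])>0$ for some $t>0$. The process has any prescribed number $K$ of points in this interval with positive probability, independently of its other points. They add at least $Kt$ to $\bar W_1$ and at most $4Kt^2$ to $\bar W_2$. Taking $K$ large gives (5).
- Otherwise $\sigma_0=0$, and $\nu$ is a nonzero measure on the negative axis. For each $t>0$, with positive probability $\Pi$ has no point in $[-4D,-t]$. Given this event, $\bar W_1$ has mean $\int_{x\le-t}|x|\,d\nu$, which stays bounded away from zero as $t\downarrow0$. Its conditional variance and the conditional mean of $\bar W_2$ both equal $\int_{x>-t}x^2\,d\nu$, which tends to zero. A small $t$ gives (5). $\square$

## C The lower bound in dimension $d$

We now take $k(x,y)=e^{-|x-y|^2}$ and $N=\lceil\log_2(1/\alpha)\rceil+2$. The symbol $c(\alpha)$ denotes positive constants depending only on $\alpha$. We assume that $m$ exceeds finitely many thresholds, each depending only on $\alpha$.

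When Appendix B does not apply, we will force rejection by planting $N$ suitable pairs in one of the samples.

### C.1 Three lemmas

Let $\pi(r)=\Pr(|Z-Z'|\le r)$ for independent $Z,Z'\sim M$.

**Lemma 7.** *For each $r>0$, there is a countable Borel partition $\mathcal F_r$ of $\mathbb R^d$ into cells of diameter at most $r$ such that, for all $R\ge r$ and all $x$,*
$$
\Big(\frac r{9R}\Big)^d\pi(R)\le\sum_{F\in\mathcal F_r}M(F)^2\le\pi(r),
\qquad
M\{z:|z-x|\le R\}\le\Big(\frac{9R}r\Big)^d\sqrt{\pi(r)} .
$$

*Proof.* Take the Voronoi cells of a maximal $r/2$-separated set. The bound on their diameters gives $\sum_FM(F)^2\le\pi(r)$. By comparing volumes, a ball of radius $R+r$ contains at most $(9R/r)^d$ centers. Each cell is therefore within distance $R$ of at most this many cells, and each ball of radius $R$ meets at most this many. Now use $M(F)M(F')\le\frac12(M(F)^2+M(F')^2)$ and $M(F)\le\sqrt{\pi(r)}$. $\square$

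Let $\mathcal F$ be a countable family of disjoint Borel cells, and let $\omega=m^2\sum_{F\in\mathcal F}P(F)^2$. After exchanging the groups if necessary, convexity lets us assume
$$
\omega\ge m^2\sum_{F\in\mathcal F}M(F)^2 .
$$
Suppose $\omega>0$. In the *planted sample*, each of the pairs $(X_1,X_2),\dots,(X_{2N-1},X_{2N})$ is conditioned to have both its points in one cell. The other observations, called the *background*, are unchanged.

A labeling *splits* a pair if it gives the two points different signs. The fraction of labelings that split no planted pair tends to $2^{-N}\le\alpha/4$, so we may assume it is at most $\alpha/2$.

**Lemma 8.** *If the test rejects the planted sample with probability at least $\frac12$, then $\beta_m(P,Q)\ge c(\alpha)\min\{\omega,1\}^N$.*

*Proof.* Let $H$ count the ordered pairs of distinct indices in the $X$ sample whose observations share a cell. Since $mP(F)\le\sqrt\omega$ for every cell, the planted sample satisfies
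$$
\mathbb EH\le4N^2+4N\sqrt\omega+\omega=(2N+\sqrt\omega)^2 .
$$
The event that the test rejects and $H\le4(2N+\sqrt\omega)^2$ thus has planted probability at least $\frac14$.

This event is invariant under reordering the $X$ sample. We may therefore average the planted likelihood ratio over all reorderings. For $m\ge4N$, the averaged ratio is at most
$$
\frac{H^N}{m(m-1)\cdots(m-2N+1)\,(\omega/m^2)^N}\le\Big(\frac{4H}\omega\Big)^N .
$$
Consequently $\beta_m(P,Q)\ge\frac14\big(\omega/(16(2N+\sqrt\omega)^2)\big)^N$. $\square$

**Lemma 9.** *There is $A_1=A_1(\alpha)\ge1$ with the following property. Suppose $\Delta\le A_0v$. Fix arbitrary values of the $2N$ planted points, and let $\ell=\max_{a\le2N}\|\psi_a\|$. Suppose that every labeling that splits a planted pair satisfies*
$$
\sum_{a\ne b\le2N}(1-s_as_b)\langle\psi_a,\psi_b\rangle>A_1(\ell\sqrt v+v). \tag{8}
$$
*Then the test rejects with probability at least $0.9$ over the background. In particular, this holds if there is $\gamma>0$ with*
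$$
A_1\sqrt v\le\gamma,\qquad\|\psi_a\|\ge\gamma,\qquad\langle\psi_a,\psi_b\rangle\ge\gamma\|\psi_a\|\quad\text{for all }a,b\le2N. \tag{9}
$$

*Proof.* Let $I$ index the background, and let $S(s)=\sum_{i\in I}s_i\psi_i$. The terms of $T$ that involve the background sum to
$$
\mathcal E(s)=2\sum_{a\le2N}s_a\langle\psi_a,S(s)\rangle+T^I(s).
$$
For a unit vector $u$, the second moment of $\langle u,S(s)\rangle$ is at most $v+\Delta$ when $s=s^0$. By (3), it is at most $2v$ when $s$ is uniform. By (2) and (3), the second moment of $T^I(s)$ is in both cases at most $v^2$ times a constant depending on $\alpha$.

We can therefore choose $A_1$ so that
$$
\Pr\big(|\mathcal E(s)-\mathcal E(s^0)|>A_1(\ell\sqrt v+v)\big)\le\alpha/20 ,
$$
jointly over the background and a uniform $s$. With probability at least $0.9$ over the background, at most a fraction $\alpha/2$ of labelings have such a large deviation. By (8), every other labeling that splits a planted pair has $T(s)<T(s^0)$. Hence $p\le\alpha$.

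Under (9), all terms on the left of (8) are nonnegative. If a planted pair is split, the longest planted vector has a different sign from some other planted vector. The left side of (8) is then at least $4\gamma\ell$, while the right side is at most $2\gamma\ell$. $\square$

### C.2 Proof of the lower bound

We show that either $\beta_m(P,Q)\ge c(\alpha)$, or Lemma 8 applies with
$$
\omega\ge c(\alpha)e^{-Cd} \tag{10}
$$
for a universal $C$. Since $N\le\frac52\log_2(1/\alpha)$, this proves the lower bound in Theorem 1. Put $\epsilon_d=(9^{-d}/(50N))^2$.

**Case 1: isolated observations, $n^2\pi(2\sqrt d)\le\epsilon_d$.** By repeated doubling, choose $r\ge2\sqrt d$ with $n^2\pi(r)\le\epsilon_d<n^2\pi(2r)$. Plant in the cells of $\mathcal F_{r/2}$. Lemma 7 gives $\omega\ge36^{-d}\epsilon_d/4$, which satisfies (10).

Consider the ordered pairs of observations that contain at least one background point. By Lemma 7, for each integer $j\ge1$ the expected number of these within distance $jr$ is at most
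$$
(9j)^d\big(\epsilon_d+4N\sqrt{\epsilon_d}\big)\le j^d/10 .
$$
With probability at least $0.9$, none is within distance $r$. Since $r^2\ge4d$, the expected total kernel weight of those at distance greater than $r$ is at most
$$
\frac1{10}\sum_{j\ge1}(j+1)^de^{-j^2r^2}\le\frac1{10}\sum_{j\ge1}e^{-3jr^2/4}\le\frac15e^{-3r^2/4}.
$$
So with probability at least $0.7$, all these pairs together weigh at most $e^{-3r^2/4}$.

Every planted pair has kernel value at least $e^{-r^2/4}$, and all kernel values are nonnegative. On the event above, any labeling that splits a planted pair satisfies
$$
T_0(s^0)-T_0(s)\ge4e^{-r^2/4}-2e^{-3r^2/4}>0 .
$$
The test then rejects, so Lemma 8 applies.

From now on assume $n^2\pi(2\sqrt d)>\epsilon_d$. We will choose a small $\eta\le\frac12$ and then a small $v_0\le\eta^2$, both depending only on $\alpha$. By Lemma 5 and Theorem 2, we may assume $\Delta\le A_0v$ and $v\le v_0$. The remaining cases are distinguished by $\|h\|$. Note that $\|h\|^2=\mathbb Ek(Z,Z')>0$.

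**Case 2: spread-out distributions, $\|h\|\le\eta$.** Let $\zeta=\max\{\|h\|,\sqrt v\}\le\eta$. We claim that either $\beta_m(P,Q)\ge c(\alpha)$ or
$$
n^2\Pr\big(k(Z,Z')\ge\zeta^7\big)\ge c(\alpha)e^{-8d}. \tag{11}
$$
There are three possibilities.

- If $\zeta\le e^{-d}$, pairs within distance $2\sqrt d$ have $k\ge e^{-4d}\ge\zeta^7$. The left side of (11) then exceeds $\epsilon_d$.
- If $\zeta>e^{-d}$ and $\|h\|\ge\zeta^3$, then $\mathbb Ek\ge\zeta^6$. Since $k\le1$, we get $\Pr(k\ge\zeta^6/2)\ge\zeta^6/2$, which implies (11).
- If $\zeta>e^{-d}$ and $\|h\|<\zeta^3$, then $v=\zeta^2$ and $|\tilde k-k|\le3\zeta^3$. By Proposition 6(b) we may assume $n^2\mathbb E\tilde k^4>\varepsilon\zeta^8$. The event $k<\zeta^3$ contributes at most $16\zeta^6v^2$ to this quantity, which is at most $\varepsilon\zeta^8/2$ for small $\eta$. Since $|\tilde k|\le4$, we obtain $n^2\Pr(k\ge\zeta^3)\ge\varepsilon\zeta^8/512$, which implies (11).

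Given (11), let $r^2=7\log(1/\zeta)$ and plant in the cells of $\mathcal F_{r/4}$. Lemma 7 gives (10). Each planted pair has kernel value at least $\zeta^{7/16}\ge\sqrt\zeta$.

For all planted points, $\langle\psi_a,\psi_b\rangle\ge k(X_a,X_b)-2\zeta$. The left side of (8) is therefore at least $4\sqrt\zeta-16N^2\zeta$. Since $\ell\le2$, the right side is at most $3A_1\zeta$. Fix $\eta$ small enough that (8) holds. Lemmas 9 and 8 then apply.

**Case 3: intermediate distributions, $\eta<\|h\|\le1-10^{-13}$.** Write $t=\|h\|$, $z=2t-t^2$, and $r^2=\log(2/t^2)$. Since $\mathbb Ek=t^2$, we have $\pi(r)\ge t^2/2$.

The ratio $\log(1/z)/(2r^2)$ is a continuous positive function of $t\in(0,1-10^{-13}]$, and it tends to $\frac14$ as $t\downarrow0$. It is therefore at least $\theta^2$ for a universal $\theta\in(0,1]$. By Lemma 7, the heaviest cell $F$ of $\mathcal F_{\theta r}$ has $M(F)\ge(\theta/9)^d\eta^2/2$. Planting in this single cell satisfies (10).

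For $x,y\in F$ we have $k(x,y)\ge\sqrt z$, and hence
$$
\langle\psi(x),\psi(y)\rangle\ge k(x,y)-2t+t^2\ge\sqrt z-z\ge2\gamma
$$
for some $\gamma>0$ depending only on $\eta$. Since $\|\psi\|\le2$, condition (9) holds once we fix $v_0\le(\gamma/A_1)^2$. Lemmas 9 and 8 apply.

**Case 4: concentrated distributions, $\|h\|>1-10^{-13}$.** Let
$$
r_*=\inf\big\{r\ge0:\ nM\{z:|z-x|>r\}\le0.1\text{ for some }x\big\}.
$$
If $r_*=0$, there are arbitrarily small balls of mass at least $1-0.1/n$. They intersect pairwise, so $M$ has an atom of at least that mass. All observations then coincide with probability at least $0.9$, and $\beta_m(P,Q)\ge0.9\alpha$.

Otherwise let $\tau=\min\{r_*/2,1\}>0$.

*Truncation.* We find a set $\Omega$ with $nM(\Omega^c)\le0.1$, and a point $x_1$, with the following property. If $\bar P,\bar Q$ are the laws conditioned on $\Omega$ and $\bar h=(\mu_{\bar P}+\mu_{\bar Q})/2$, then
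$$
\|\bar h-\varphi(x_1)\|\le\tau/100,\qquad\|\varphi(x)-\bar h\|\le4\cdot10^4\,\tau\quad\text{for }x\in\Omega. \tag{12}
$$

If $r_*>10^{-4}$, take $\Omega=\mathbb R^d$. The second bound holds because $\tau\ge5\cdot10^{-5}$. A suitable $x_1$ exists because $\mathbb E\|\varphi(Z)-h\|^2=1-\|h\|^2<2\cdot10^{-13}$.

If $r_*\le10^{-4}$, take for $\Omega$ a ball of radius $2r_*=4\tau$ with $nM(\Omega^c)\le0.1$, and let $x_1$ be the Euclidean mean of $(\bar P+\bar Q)/2$. The first and second derivatives of $\varphi$ along a unit direction have norms $\sqrt2$ and $\sqrt{12}$. Taylor's theorem gives $\|\bar h-\varphi(x_1)\|\le\sqrt3(8\tau)^2\le\tau/100$. The Lipschitz bound gives $\|\varphi(x)-\bar h\|\le12\tau$ on $\Omega$. This proves (12).

The whole sample lies in $\Omega$ with probability at least $0.9$, so $\beta_m(P,Q)\ge0.9\,\beta_m(\bar P,\bar Q)$. Let $\bar\Delta,\bar v,\bar\psi$ be the quantities associated with $(\bar P,\bar Q)$, and put $\gamma=\tau/30$. If $\bar\Delta>A_0\bar v$, Lemma 5 finishes the proof. If $A_1\sqrt{\bar v}>\gamma$, then (12) and Proposition 6(a) finish it, with $D$ depending only on $\alpha$. Assume that neither holds.

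*Planting in a cone.* Translate so that $x_1=0$. Since $\tau<r_*$, we have $nM\{|x|>\tau\}>0.1$. The unit sphere can be partitioned into at most $5^d$ Borel sets of diameter at most $1$. Divide $\{|x|>\tau\}$ according to the set containing $x/|x|$, and according to whether $|x|\le1$. One of the resulting pieces $F$ has $mM(F)\ge5^{-d}/40$. Planting in this single cell satisfies (10).

Let $\chi_x=\varphi(x)-\varphi(0)$, so that $\min\{|x|,1\}\le\|\chi_x\|\le\sqrt2\min\{|x|,1\}$. For $x,y\in F$ we have $2x^\top y\ge|x||y|$. Hence
$$
\langle\chi_x,\chi_y\rangle=(1-e^{-|x|^2})(1-e^{-|y|^2})+e^{-|x|^2-|y|^2}\big(e^{2x^\top y}-1\big)\ge\tfrac1{15}\|\chi_x\|\|\chi_y\| .
$$
Indeed, both summands are nonnegative. The second is at least $e^{-2}|x||y|$ when $|x|,|y|\le1$, and the first is at least $e^{-2}$ when $|x|,|y|>1$.

On $F$ we have $\|\chi_x\|\ge\tau$, so (12) gives $\|\bar\psi(x)-\chi_x\|\le\|\chi_x\|/100$. Therefore
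$$
\|\bar\psi(x)\|\ge\gamma,\qquad\langle\bar\psi(x),\bar\psi(y)\rangle\ge0.046\,\|\chi_x\|\|\chi_y\|\ge\gamma\|\bar\psi(x)\| .
$$
This is condition (9) for $(\bar P,\bar Q)$.

With probability at least $0.9$, the background lies in $\Omega$. Given this event, it is a background drawn from $(\bar P,\bar Q)$. The test does not depend on the centering, so Lemma 9 shows that it rejects the planted sample with probability at least $0.81$. Lemma 8 applies, which completes the last case and the proof of Theorem 1. $\square$
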